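# Strict saddle points and spectral conjugate gradient methods with sufficient descent: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun proposed a spectral PRP method (SPRP) and two HS variants (SHS1 and SHS2), each with a damping parameter $\mu$. We determine which of them can be attracted by a strict saddle point of a $C^2$ function that is bounded below. For SPRP with the Armijo or weak Wolfe line search, and for SHS2 with the weak Wolfe line search, the starting points that can lead to the saddle have density zero at it. In dimension $n\ge2$, SHS1 has this property for all such functions if and only if $\sigma(2-\mu)\le1$, where $\sigma$ is the Wolfe curvature constant. Beyond this threshold, for $n\ge3$, we construct nondegenerate saddles that attract SHS1 linearly from all nearby points of an open cone. The step-sizes are fixed in advance and satisfy the strong Wolfe conditions, and the attraction survives small perturbations of the Hessian and of the step-sizes. For $\mu<1/10$ and $\sigma>5/6$, attraction also occurs when the line search tries the unit step and then a secant step.

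**MSC:** 90C26 • 90C30 • 65K05

**Keywords:** Conjugate gradient method • Sufficient descent property • Strict saddle point • Wolfe line search

## 1. Introduction

Consider the problem of minimizing a twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$ with gradient $g$. We write $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, and use the Euclidean norm. The methods studied here have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad \alpha_k>0,$$

and stop only when $g_k=0$. Throughout, $0<\rho<1/2$ and $\rho<\sigma<1$. The Armijo line search takes the largest $\alpha_k\in\{1,\gamma,\gamma^2,\dots\}$, where $0<\gamma<1$, such that

$$f(x_k+\alpha_kd_k)\le f(x_k)+\rho\alpha_kg_k^\top d_k. \tag{1}$$

The weak Wolfe line search accepts any step-size that satisfies (1) and $g_{k+1}^\top d_k\ge\sigma g_k^\top d_k$. The strong Wolfe line search requires (1) and $|g_{k+1}^\top d_k|\le\sigma|g_k^\top d_k|$.

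Building on Wei, Yao and Liu [2] and Dai and Wen [3], Sun [1] introduced the parameters

$$\beta_k^{\rm MPRP}=\frac{w_k\|g_k\|^2}{\mu|g_k^\top d_{k-1}|+\|g_{k-1}\|^2},\qquad
\beta_k^{\rm MHS}=\frac{w_k\|g_k\|^2}{\mu|g_k^\top d_{k-1}|+y_{k-1}^\top d_{k-1}},$$

where

$$w_k=1-\max\Big\{0,\frac{g_k^\top g_{k-1}}{\|g_k\|\|g_{k-1}\|}\Big\}\in[0,1].$$

We allow any $\mu\ge0$ in both. They are combined with the spectral direction

$$d_k=-\Big(1+\beta_k\frac{g_k^\top d_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1}, \tag{2}$$

which appears in [4–6] and gives $g_k^\top d_k=-\|g_k\|^2$ for every $\beta_k$. The three methods of [1] are:

- **SPRP:** direction (2) with $\beta_k^{\rm MPRP}$, and the Armijo or weak Wolfe line search.
- **SHS1:** direction (2) with $\beta_k^{\rm MHS}$, and the weak Wolfe line search.
- **SHS2:** $d_k=-g_k+\beta_k^{\rm MHS}d_{k-1}$, and the weak Wolfe line search.

The aim of [1] is to remove the restriction $\mu>1$ of [3], and the same conclusion $\liminf\|g_k\|=0$ is given for all three methods. We ask whether a small $\mu$ changes the kind of stationary point that can attract the iterates.

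A stationary point is a *strict saddle* if its Hessian has a negative eigenvalue. Gradient descent with a small constant step-size avoids strict saddles from almost every starting point [7, 8]. Related results cover momentum methods with prescribed coefficients [9, 10], a modified Armijo rule [11] and prescribed variable step-sizes [12]. They do not apply to (2), whose coefficients depend on the iterates. In the other direction, [11, Remark 6] gives a function for which one gradient step maps an open set onto a saddle, but this disappears under a generic change of the step-size. The closest result that we know for conjugate gradients concerns the linear method, whose iterates diverge along directions of negative curvature; see [13, Section 4.2].

We show that strict saddles repel SPRP and SHS2 for every $\mu$, in the sense of density defined in Section 2. For $n\ge2$, SHS1 has the same guarantee exactly when $\sigma(2-\mu)\le1$. Otherwise, for $n\geq3$, a nondegenerate saddle can attract SHS1 from an open set, stably under perturbation of the function and of the steps. We know of no published example of this kind for a sufficient descent conjugate gradient method with Wolfe steps. Since SHS1 and SHS2 share the formula for $\beta_k$, the attraction is caused by the correction in (2) that enforces sufficient descent.

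Section 2 puts the three methods in a common form and explains the threshold. Section 3 proves repulsion, and Section 4 constructs the attracting saddles. Section 5 gives a short numerical illustration.

## 2. Motivation and a common form of the methods

A *run* is a sequence generated by a method with any step-sizes allowed by its line search. For a strict saddle $x^*$, let $\mathcal B(x^*)$ be the set of starting points from which some run stops at $x^*$ or has $x^*$ as a cluster point. We say that $x^*$ *repels* the method if

$$\lim_{r\to0}\ r^{-n}\,{\rm vol}\{x\in\mathcal B(x^*):\|x-x^*\|\le r\}=0,$$

where vol is Lebesgue outer measure.

Set

$$p_k=\frac{d_k}{|g_k^\top d_k|},\quad h_k=\alpha_k|g_k^\top d_k|,\quad \tau_k=y_{k-1}^\top p_{k-1},\quad \delta(\tau)=\tau+\mu|1-\tau|.$$

The weak Wolfe curvature condition is then $\tau_k\ge1-\sigma$.

**Lemma 2.1.** *All three methods satisfy $x_{k+1}=x_k+h_kp_k$, $g_k^\top p_k=-1$ and*

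$$p_0=-\frac{g_0}{\|g_0\|^2},\qquad p_k=\omega_kp_{k-1}-\theta_k\frac{g_k}{\|g_k\|^2},\qquad\theta_k=1-\omega_k(1-\tau_k). \tag{3}$$

*For SPRP and SHS2, $0\le\omega_k\le1$. For SHS1, $\omega_k=w_k/\delta(\tau_k)$, and $\theta_k\ge0$ if $\sigma(2-\mu)\le1$.*

**Proof.** We use induction, noting that $g_k^\top p_{k-1}=\tau_k-1$. Dividing (2) by $\|g_k\|^2$ gives (3) with $\omega_k=\beta_k\|g_{k-1}\|^2/\|g_k\|^2$. This equals $w_k/(1+\mu|1-\tau_k|)$ for SPRP and $w_k/\delta(\tau_k)$ for SHS1.

For SHS2 we have $d_k=-g_k+\|g_k\|^2w_kp_{k-1}/\delta(\tau_k)$. Hence

$$-g_k^\top d_k=\frac{\|g_k\|^2\Delta_k}{\delta(\tau_k)},\qquad \Delta_k=w_k+(1-w_k)\tau_k+\mu|1-\tau_k|>0,$$

and (3) holds with $\omega_k=w_k/\Delta_k\le1$.

Finally, for SHS1 we have $\theta_k\ge1$ when $\tau_k\ge1$. When $1-\sigma\le\tau_k\le1$,

$$\delta(\tau_k)\theta_k=\delta(\tau_k)-w_k(1-\tau_k)\ge1-(2-\mu)(1-\tau_k), \tag{4}$$

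which is nonnegative if $\sigma(2-\mu)\le1$. □

**Remark 2.1.** For direction (2), $\theta_k$ is the spectral parameter: $d_k=-\theta_kg_k+\beta_kd_{k-1}$. If $\sigma(2-\mu)>1$, then $\mu<1$, $\sigma>1/2$ and

$$1-\sigma<\tau_*:=\frac{1-\mu}{2-\mu}.$$

When $w_k=1$, equality holds in (4), so $\theta_k$ has the sign of $\tau_k-\tau_*$. Thus a Wolfe step can make the spectral parameter of SHS1 negative.

**Remark 2.2.** On a quadratic, $f(x_k)-f(x_{k-1})=-h_{k-1}(1-\tau_k/2)$, and the exact step has $\tau_k=1$. The strong Wolfe conditions hold whenever

$$1-\sigma<\tau_k<\min\{1+\sigma,\,2-2\rho\}. \tag{5}$$

A negative spectral parameter can aim the direction straight at a saddle.

**Lemma 2.2.** *Let $\sigma(2-\mu)>1$. There are an indefinite quadratic form on $\mathbb R^2$ and a nonempty open cone of starting points, from each of which SHS1 reaches the saddle in two suitably chosen strong Wolfe steps.*

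**Proof.** Take the Hessian ${\rm diag}(1,-\varepsilon^{-2})$, the gradient $g_0=(1,\varepsilon\xi)$ and the step-size $\alpha_0=\alpha$, where $0<\xi,\alpha<1$. Then

$$g_1=(1-\alpha,\ \varepsilon\xi+\alpha\xi/\varepsilon),\qquad x_1=(1-\alpha,\ -\varepsilon\xi(\alpha+\varepsilon^2)),\qquad d_1=-\theta_1g_1-\beta_1g_0.$$

Put $\tau=\alpha(1-\xi^2)$, $\omega=1/\delta(\tau)$ and $\theta=1-\omega(1-\tau)$. As $\varepsilon\to0$, locally uniformly in $(\xi,\alpha)$, we have $w_1\to1$, $\tau_1\to\tau$, $\theta_1\to\theta$ and $\varepsilon^2\beta_1\to\omega\alpha^2\xi^2$. Therefore

$$g_1^\top x_1\to(1-\alpha)^2-\alpha^2\xi^2,\qquad \varepsilon\det(x_1,d_1)\to-\alpha\xi\big[(1-\alpha)\theta+\omega\alpha\xi^2\big].$$

Fix $1-\sigma<\alpha'<\tau_*<\alpha''<1$. Let $\xi$ range over a compact interval of sufficiently small positive numbers, and then take $\varepsilon$ small. For all $\alpha\in[\alpha',\alpha'']$, (5) holds and $g_1^\top x_1>0$.

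By Remark 2.1, the determinant has opposite signs at $\alpha'$ and $\alpha''$, so it vanishes in between. There the descent direction $d_1$ is a positive multiple of $-x_1$, and the exact step gives $x_2=0$. Scaling $x_0$ gives the cone. □

In this example the first step must be tuned to the starting point. Section 4 removes this dependence when $n\ge3$.

## 3. Repulsion from strict saddle points

The main result of this section uses the following assumption.

**Assumption A**

(I) The function $f$ is twice continuously differentiable and bounded below.

(II) The point $x^*$ is stationary, and $H=\nabla^2f(x^*)$ has a negative eigenvalue.

The matrix $H$ may be singular. Let $P$ be the orthogonal projector onto the span of its eigenvectors with negative eigenvalues, and let $Q(x)=\frac12x^\top Hx$. We first study (3) on $Q$. Under the Armijo line search, $\theta_k$ can be negative for SPRP too, so the next lemma allows this when $\omega_k\le1$.

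**Lemma 3.1.** *Apply (3) to $Q$ with any positive $h_k$. Suppose that for each $k\ge1$ we have $\omega_k\ge0$, and either $\omega_k\le1$ or $\theta_k\ge0$. Then $Q(Px_k)$ is nonincreasing. Consequently,*

$$\|g_k\|^2\ge2\nu_0|Q(Px_0)|, \tag{6}$$

*where $-\nu_0$ is the negative eigenvalue of $H$ closest to zero. The conclusion for $x_{k+1}$ uses only $p_0,\dots,p_k$.*

**Proof.** Put

$$m_k=-(Pg_k)^\top p_k,\qquad c_k=-h_kp_k^\top HPp_k\ge0,\qquad a_k=\frac{\|Pg_k\|^2}{\|g_k\|^2}\in[0,1].$$

We claim that $m_k\ge0$ for all $k$. Clearly $m_0=a_0\ge0$. From (3) and $g_k=g_{k-1}+h_{k-1}Hp_{k-1}$,

$$m_k=\omega_k(m_{k-1}+c_{k-1})+\theta_ka_k.$$

Case (I): $\theta_k\ge0$. Then $m_k\ge0$ by induction.

Case (II): $\omega_k\le1$. Since $\tau_k=h_{k-1}p_{k-1}^\top Hp_{k-1}\ge-c_{k-1}$, we have $\theta_k=1-\omega_k+\omega_k\tau_k\ge-\omega_kc_{k-1}$. Hence

$$m_k\ge\omega_km_{k-1}+\omega_kc_{k-1}(1-a_k)\ge0.$$

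The claim gives $Q(Px_{k+1})-Q(Px_k)=-h_k(m_k+c_k/2)\le0$. Since $Q(Px)\le0$ and $\|Hx\|^2\ge2\nu_0|Q(Px)|$ for all $x$, (6) follows. □

Case (I) of the next lemma is the argument of [1, Theorem 3.1]. Case (II) uses the observation of Gilbert and Nocedal [14] that long directions turn slowly. We apply it to $Hp_k$, so that the iterates need not be bounded.

**Lemma 3.2.** *Consider an infinite sequence generated by (3) on $Q$, with $h_k>0$ and $\|g_k\|\ge\varepsilon_0>0$. Then $\sum h_k=\infty$ in each of the following cases:*

*(I) $0\le\omega_k\le1$ for all $k$, and $\inf h_k\|p_k\|^2>0$;*

*(II) $\tau_k\ge1-\sigma$ and $\omega_k=w_k/\delta(\tau_k)$ for all $k$.*

**Proof.** Write $\hat g_k=g_k/\|g_k\|$.

Case (I): By (3), $p_k=\omega_k(I-\hat g_k\hat g_k^\top)p_{k-1}-g_k/\|g_k\|^2$. Thus $\|p_k\|^2\le\|p_{k-1}\|^2+\varepsilon_0^{-2}$, so $\|p_k\|^2\le(k+1)/\varepsilon_0^2$ and the series diverges.

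Case (II): Let $C=1/(1-\sigma)$. Then $0\le\omega_k\le Cw_k$ and $|\theta_k|\le1+C$. The vectors $z_k=Hp_k$ satisfy

$$\|z_k-\omega_kz_{k-1}\|\le C_1:=(1+C)\|H\|/\varepsilon_0. \tag{7}$$

Suppose that $h_k\to0$. Then $p_k^\top Hp_k=\tau_{k+1}/h_k\to\infty$. In particular $H$ has a least positive eigenvalue $\lambda_+$, and

$$\|z_k\|^2\ge\lambda_+p_k^\top Hp_k\to\infty.$$

By (7), the unit vectors $\hat z_k=z_k/\|z_k\|$ satisfy $\|\hat z_k-\hat z_{k-1}\|\le2C_1/\|z_k\|\to0$.

Next, $y_{k-1}=h_{k-1}z_{k-1}$ and

$$(\hat g_k-\hat g_{k-1})^\top y_{k-1}=(\|g_k\|+\|g_{k-1}\|)(1-\hat g_k^\top\hat g_{k-1})\ge\|y_{k-1}\|w_k.$$

Hence $w_k\le(\hat g_k-\hat g_{k-1})^\top\hat z_{k-1}$. Fix an integer $N\ge6C$. For all large $j$, summation by parts gives

$$\sum_{k=j+1}^{j+N}w_k\le2+\sum_{k=j+1}^{j+N-1}\|\hat z_k-\hat z_{k-1}\|\le3.$$

By the arithmetic–geometric mean inequality, $\prod_{k=j+1}^{j+N}\omega_k\le(3C/N)^N\le1/2$. Now (7) yields $\|z_{j+N}\|\le\frac12\|z_j\|+NC^NC_1$ for all large $j$. This makes $\{z_k\}$ bounded, a contradiction. □

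**Theorem 3.1.** *Let Assumption A hold, and consider one of the following:*

*(a) direction (2) with any $0\le\beta_k\le\|g_k\|^2/\|g_{k-1}\|^2$ and the Armijo or weak Wolfe line search, which includes SPRP for every $\mu\ge0$;*

*(b) SHS2 with any $\mu\ge0$;*

*(c) SHS1 with $\sigma(2-\mu)\le1$.*

*For every $\eta>0$ there are $r>0$ and an integer $K$ such that every run with*

$$0<\|x_0-x^*\|\le r,\qquad\|P(x_0-x^*)\|\ge\eta\|x_0-x^*\|$$

*has $f(x_k)<f(x^*)$ for some $k\le K$. In particular, $x^*$ repels the method.*

**Proof.** Assume that $x^*=0$ and $f(0)=0$. If the first assertion fails, there are runs indexed by $j$ whose starting points have norms $r_j\to0$ and satisfy the cone condition, and whose iterates of index at most $j$ all have $f\ge0$.

Divide the $j$th run by $r_j$. This gives a run $\{x_k^j\}$, with the same step-sizes, for $f^j(x)=f(r_jx)/r_j^2$. The functions $f^j$ converge to $Q$ in $C^2$ on bounded sets. Along a subsequence, $x_0^j\to x_0$ with $\|Px_0\|\ge\eta$, and so $p_0^j\to p_0$. By (1), there is a constant $C$, independent of $j$ and $k$, such that

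$$\sum_{i\le k}h_i^j\le f^j(x_0^j)/\rho\le C \tag{8}$$

whenever $k<j$ and step $k$ is taken.

We construct a limit sequence by induction. Suppose that $x_i^j$ and $p_i^j$ converge for $i\le k$, and that the limits obey the hypotheses of Lemma 3.1. By (6), $Hx_k\ne0$, so step $k$ is taken for large $j$. By (8), we may assume that $h_k^j\to h_k$.

For large $j$, the gradient of $f^j$ has Lipschitz constant at most $L=\|H\|+1$ on the segment from $x_k^j$ to $x_k^j+\gamma^{-1}h_k^jp_k^j$. There are three possibilities:

- A Wolfe step satisfies $1-\sigma\le Lh_k^j\|p_k^j\|^2$.
- A unit Armijo step satisfies $h_k^j\|p_k^j\|^2=\|g_k^j\|^2\|p_k^j\|^2\ge1$.
- For a shorter Armijo step, the failure of the preceding trial gives $Lh_k^j\|p_k^j\|^2\ge2\gamma(1-\rho)$.

Thus $h_k\|p_k\|^2\ge c>0$, with $c$ independent of $k$. The points $x_{k+1}^j$ converge to $x_{k+1}=x_k+h_kp_k$, and $Hx_{k+1}\ne0$ by (6). Hence $w_{k+1}^j$ and $\tau_{k+1}^j$ converge. Along a further subsequence the bounded numbers $\omega_{k+1}^j$ converge, and so does $p_{k+1}^j$.

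In cases (a) and (b) the limit satisfies $0\le\omega_{k+1}\le1$. In case (c) it satisfies $\tau_{k+1}\ge1-\sigma$, $\omega_{k+1}=w_{k+1}/\delta(\tau_{k+1})$ and $\theta_{k+1}\ge0$. This completes the induction.

We obtain an infinite sequence on $Q$ whose gradients are bounded away from zero by (6), and for which $\sum h_k\le C$ by (8). This contradicts Lemma 3.2.

Finally, $f$ decreases along every run. So, apart from $0$ itself, the points of $\mathcal B(0)$ with norm at most $r$ lie in the cone $\|Px\|<\eta\|x\|$. The fraction of a ball occupied by this cone tends to zero with $\eta$. □

**Remark 3.1.** On the quadratic $Q$, Lemma 3.1 shows that $\mathcal B(0)\subset\ker P$, a set of measure zero. For general $f$, the set $\mathcal B(x^*)$ can have positive measure. Indeed, in the example of [11, Remark 6], the first unit step lands on the saddle from an open set and is accepted by all our line searches.

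## 4. Convergence of the SHS1 method to a saddle point

In this section the method is SHS1 and $\sigma(2-\mu)>1$. Cyclic counterexamples for line search methods go back to Powell [15]; see also Dai [16]. Here the cycle must also be stable. We first find a stable cycle on a convex quadratic in two variables, and then add directions of negative curvature that this cycle contracts.

A *state* is a pair $(g,d)$ with $g^\top d=-\|g\|^2\ne0$. If $\bar H$ is the mean of the Hessian over the step, one iteration is

$$g_+=g+\alpha\bar Hd,\quad\tau=\alpha\frac{d^\top\bar Hd}{\|g\|^2},\quad\beta=\omega\frac{\|g_+\|^2}{\|g\|^2},\quad d_+=-\theta g_++\beta d, \tag{9}$$

with $\omega=w/\delta(\tau)$ and $\theta=1-\omega(1-\tau)$. This map is continuous where $g_+\ne0$ and $\tau>0$, and it commutes with scaling. We normalize states so that the first component of $g$ is $1$.

Take $n=2$ and $\bar H=A={\rm diag}(\ell,\varepsilon^{-2})$ with $\ell\ge0$. A normalized state has the form $g=(1,u)$, $d=-g+s(-u,1)$. Let $X$ be the first component of $g_+$. When $X>0$, (9) gives

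$$\begin{aligned}
X&=1-\alpha\ell(1+su),& u_+&=\frac{u-\alpha\varepsilon^{-2}(u-s)}{X},\\
\tau&=\alpha\,\frac{\ell(1+su)^2+\varepsilon^{-2}(u-s)^2}{1+u^2},\qquad& s_+&=\omega X\,\frac{u_+(1+su)-(u-s)}{1+u^2}.
\end{aligned} \tag{10}$$

The angle $\psi$ between $g$ and $g_+$ satisfies

$$\cos\psi=\frac{1+uu_+}{\sqrt{(1+u^2)(1+u_+^2)}},\qquad\sin^2\psi=\frac{(u_+-u)^2}{(1+u^2)(1+u_+^2)}. \tag{11}$$

For small $\varepsilon$ we use three systems of coordinates, always with $\xi\ne0$ and $a\ne0$.

| Type | Coordinates | Definition |
|---|---|---|
| I | $(\xi,b)$ | $u=\varepsilon b,\quad u-s=\varepsilon\xi$ |
| II | $(a,q)$ | $u=a/\varepsilon,\quad s=qu$ |
| III | $(a,\chi)$ | $u=a/\varepsilon,\quad s=\chi/u$ |

A state of type I has $d=-g$ exactly when $b=\xi$.

We write $F\simeq F_0$ if the supremum norm and the Lipschitz constant of $F-F_0$ are $O(\varepsilon)$ on compact boxes where the stated hypotheses hold. The variables are the coordinates, $\ell$ and the step parameters. All limits below are smooth, so this relation is preserved under composition.

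**Lemma 4.1.** *The following four kinds of step have the stated limits.*

*(a) From type I, a step $\alpha>0$ with $\bar\tau=\alpha(\ell+\xi^2)<1$ leads to type II, with*

$$\tau\simeq\bar\tau,\quad\omega\simeq\frac1{\delta(\bar\tau)},\quad a\simeq-\frac{\alpha\xi}{1-\alpha\ell},\quad q\simeq\frac{1-\alpha\ell}{\delta(\bar\tau)}.$$

*(b) From type II with $q>1$, take a step $\varepsilon^2c$ with $c>0$, and put*

$$\bar X=1-c\ell qa^2,\qquad Z=1+c(q-1),\qquad\bar\tau=c\big(\ell q^2a^2+(q-1)^2\big).$$

*If $\bar X>0$ and $\bar\tau<1$, the step leads to type III, with*

$$\tau\simeq\bar\tau,\quad\omega\simeq0,\quad a_+\simeq\frac{aZ}{\bar X},\quad\chi\simeq\frac{q\bar X}{2\delta(\bar\tau)}\Big(\frac Z{\bar X}-1\Big)^2.$$

*The same formulas hold for the exact step, with $c$ determined by $\bar\tau=1$, provided that $\bar X>0$.*

*(c) From type III, the step $\varepsilon^2/2$ leads to type III, with*

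$$\tau\simeq1/2,\quad\omega\simeq0,\quad a_+\simeq a/2,\quad\chi_+\simeq0.$$

*(d) From type III, a step $\varepsilon^2(1-\varepsilon^2\kappa)$ with $\kappa\in\mathbb R$ gives, in the coordinates of type I,*

$$\tau\simeq1,\quad\omega\simeq1,\quad b\simeq\kappa a+\frac\chi a,\quad\xi\simeq\kappa a+\frac{1+\chi}a.$$

*The exact step has $\kappa\simeq-(1+2\chi)/a^2$, and hence $\xi\simeq-\chi/a$.*

*In (b), (c) and (d), $\theta\simeq1$.*

**Proof.** Substitute the coordinates into (10). In each case $X$, $\tau$ and the new coordinate $a$ or $b$ are rational functions of the variables and $\varepsilon$. They are regular at $\varepsilon=0$, where $X>0$ and the others take the stated values. It remains to compute $\omega$ and the second coordinate.

(a) Here $uu_+=ab$ and $u_+=a/\varepsilon$, so $\cos\psi\simeq0$ by (11). Since $\max\{0,\cdot\}$ is Lipschitz, $w\simeq1$. Moreover,

$$q=\frac{s_+}{u_+}=\omega X\,\frac{1+su-\varepsilon^2\xi/a}{1+\varepsilon^2b^2}\simeq\frac{1-\alpha\ell}{\delta(\bar\tau)}.$$

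(b) The numbers $a$ and $a_+$ have the same sign, so $\cos\psi\simeq1$. From $w=\sin^2\psi/(1+\cos\psi)$ and (11), we get $w\simeq0$ and $wu_+^2\simeq\frac12(Z/\bar X-1)^2$. The formula for $\chi$ now follows from

$$\chi=s_+u_+=\frac{wu_+^2}{\delta(\tau)}\,X\,\frac{1+qu^2-(1-q)a/a_+}{1+u^2},$$

whose last fraction is $\simeq q$. For the exact step, $\delta(\tau)=1$ identically and $c\simeq(\ell q^2a^2+(q-1)^2)^{-1}$.

(c) As in (b), $w\simeq0$. By (10), $\chi_+$ is $\omega$ times a function that is regular at $\varepsilon=0$.

(d) As in (a), $w\simeq1$. Since $\tau\simeq1$ and $\delta$ is Lipschitz, $\omega\simeq1$. Then

$$\frac{s_+}{\varepsilon}=\omega X\,\frac{\varepsilon^2b(1+\chi)-a+\varepsilon^2\chi/a}{a^2+\varepsilon^2}\simeq-\frac1a,$$

and $\xi=b-s_+/\varepsilon$. The exact step is

$$\alpha=\varepsilon^2\,\frac{a^2+\varepsilon^2}{(a-\varepsilon^2\chi/a)^2+\varepsilon^4\ell(1+\chi)^2},$$

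which gives the stated value of $\kappa$. □

Consider a list of $N$ steps of these kinds that leads from type I back to type I. Each step is either exact or has a prescribed length. Let $\ell$ be a positive constant, or let $\ell=\varepsilon$, in which case the limits are evaluated at $\ell=0$. The limits in (a) do not involve $b$, so the limit return map has the form $(\xi,b)\mapsto(\phi(\xi),B(\xi))$. We call the list *trapping* if there is a $\xi_*$ such that:

1. $\phi(\xi_*)=\xi_*$ and $|\phi'(\xi_*)|<1$.
2. Along the limit orbit of $\xi_*$, the hypotheses of Lemma 4.1 hold and every $\tau$ lies in $(1-\sigma,1]$.
3. The product of the $N$ limit values of $\theta$ along this orbit is negative.

Repeating the list periodically defines *nominal step-sizes* $\bar\alpha_k$. For the matrix $H$ in the next lemma, an exact step means $\bar\alpha_k=\|g_k\|^2/d_k^\top Hd_k$.

**Lemma 4.2.** *Let a trapping list and $n\ge3$ be given. For every sufficiently small $\varepsilon$ there are $\nu,\eta>0$ and a nonempty open cone $\mathcal C\subset\mathbb R^n$ with the following property. Put*

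$$H={\rm diag}(\ell,\varepsilon^{-2},-\nu,\dots,-\nu).$$

*Let $f\in C^2$ have a stationary point $x^*$ with $\|\nabla^2f(x^*)-H\|<\eta$. Suppose that $x_0\in x^*+\mathcal C$ is close enough to $x^*$, and that $|\alpha_k/\bar\alpha_k-1|\le\eta$ for all $k$. Then every step satisfies the strong Wolfe conditions, $\sup\|d_k\|/\|g_k\|<\infty$, and $x_k\to x^*$ R-linearly.*

**Proof.** *Step 1: the planar cycle.* Choose a small compact interval $I$ centered at $\xi_*$ on which $|\phi'|<1$. Choose a compact interval $J$ containing $I\cup B(I)$ in its interior. For small $c_0>0$, the limit return map is a contraction of $I\times J$ into its interior in the norm $|\xi|+c_0|b|$.

By Lemma 4.1, the true return map $T$ has the same property for small $\varepsilon$. Also, over each period that starts in $I\times J$, (5) holds and

$$\prod\theta_k<0,\qquad0\le\prod\omega_k<1. \tag{12}$$

The last inequality holds because the list contains a step of kind (b).

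Fix such an $\varepsilon$, and let $\zeta_*$ be the fixed point of $T$. On its orbit, $(g_N,d_N)=R\,(g_0,d_0)$ with $R>0$. The positive definite quadratic $\frac12g^\top A^{-1}g$ decreases at each step, so $R<1$.

*Step 2: the choice of $\nu$.* Let $g''$ and $d''$ denote the last $n-2$ components of $g$ and $d$. With $\bar H=H$, (9) gives

$$\begin{pmatrix}g''_k\\ d''_k\end{pmatrix}=M_k(\nu)\begin{pmatrix}g''_{k-1}\\ d''_{k-1}\end{pmatrix},\qquad
M_k(\nu)=\begin{pmatrix}1&-\alpha_{k-1}\nu\\-\theta_k&\beta_k+\alpha_{k-1}\theta_k\nu\end{pmatrix}.$$

Use the coefficients of the planar cycle, which do not depend on $\nu$, and let $M(\nu)=M_N(\nu)\cdots M_1(\nu)$. The trace of $M(\nu)$ is a polynomial in $\nu$. Its value at $0$ is $1+\prod\beta_k>0$, and its leading coefficient is $\prod\alpha_{k-1}\theta_k<0$. We choose $\nu>0$ to be a root. Since

$$\det M(\nu)=\prod\beta_k=R^2\prod\omega_k,$$

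both eigenvalues of $M(\nu)/R$ have modulus $(\prod\omega_k)^{1/2}$, which is less than $1$ by (12).

*Step 3: a trapping region.* Normalized states in $\mathbb R^n$ have coordinates

$$\zeta=(-d^{(2)},g^{(2)})/\varepsilon,\qquad V=(g'',d''),$$

because $d^{(1)}$ is determined by $g^\top d=-\|g\|^2$. When $V=0$, we have $\zeta=(\xi,b)$. Near $(\zeta_*,0)$, one period with $\bar H=H$ and nominal steps acts as

$$(\zeta,V)\mapsto\big(\tilde T(\zeta,V),\ G(\zeta,V)V\big).$$

Here $\tilde T$ and $G$ are continuous, $\tilde T(\zeta,0)=T(\zeta)$ and $G(\zeta_*,0)=M(\nu)/R$. Give $V$ a norm in which this last operator is a strict contraction, and put

$$\mathcal K=\{|\zeta-\zeta_*|\le r_1,\ |V|\le r_2\}.$$

Choose $r_1$ small, and then $r_2$ small. One period then maps $\mathcal K$ into its interior, and multiplies the first gradient component by a positive factor less than some $\lambda<1$.

The state $\zeta=(\xi_*,\xi_*)$, $V=0$ has $d=-g$, and its orbit under the return map tends to $(\zeta_*,0)$ by Step 1. So it has a compact neighborhood $\mathcal K_0$ that is carried into the interior of $\mathcal K$ in a fixed number of periods. We take both sets so small that (5) holds at all steps involved.

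These are open conditions on finitely many steps from compact sets. For small $\eta$, they therefore persist if each step uses any $\bar H$ with $\|\bar H-H\|\le\eta$ and any $\alpha_k$ with $|\alpha_k/\bar\alpha_k-1|\le\eta$. Every such sequence starting in $\mathcal K_0$ has bounded normalized states and bounded step-sizes. With a uniform constant $C$, it satisfies

$$\|g_k\|+\|d_k\|\le C\lambda^{k/N}\|g_0\|. \tag{13}$$

*Step 4: the function $f$.* Decrease $\eta$ so that $\eta\|H^{-1}\|\le1/2$. Let $U$ be a ball about $x^*$ on which $\|\nabla^2f-H\|\le\eta$. For $x\in U$,

$$\|g(x)-H(x-x^*)\|\le\eta\|x-x^*\|. \tag{14}$$

Let $\mathcal C$ be a narrow open cone about the ray through $H^{-1}(1,\varepsilon\xi_*,0,\dots,0)$. If $\eta$ is small, (14) shows that the normalized state $(g_0,-g_0)$ lies in $\mathcal K_0$ for every $x_0\in U\cap(x^*+\mathcal C)$.

By (13) and (14), the total length of the steps and each $\|d_k\|$ are at most a constant times $\|x_0-x^*\|$. So for $x_0$ close to $x^*$, induction shows that all steps, and all points $x_k+d_k$, stay in $U$. Thus Step 3 applies at every iteration.

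Condition (5) holds with $\tau$ computed from any matrix within $\eta$ of $H$. This gives the strong curvature condition, and it gives (1) by Taylor's formula. Finally, (14) implies $\|x_k-x^*\|\le2\|H^{-1}\|\|g_k\|$, so (13) gives R-linear convergence. □

**Theorem 4.1.** *Let $\sigma(2-\mu)>1$ and $n\ge3$. There are a symmetric matrix $H$ with two positive and $n-2$ negative eigenvalues, a positive sequence $\{\bar\alpha_k\}$ of period $8$, a nonempty open cone $\mathcal C$ and a number $\eta>0$ with the following property.*

*Let $f\in C^2$, $g(x^*)=0$ and $\|\nabla^2f(x^*)-H\|<\eta$. For every $x_0\in x^*+\mathcal C$ close enough to $x^*$, and all step-sizes with $|\alpha_k/\bar\alpha_k-1|\le\eta$, the SHS1 iterates satisfy the strong Wolfe conditions and converge R-linearly to $x^*$.*

**Proof.** By Lemma 4.2, it suffices to find a trapping list of eight prescribed steps. We take $\ell=\varepsilon$ and use two blocks, each made of steps (a), (b), (c), (d).

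A block depends on two parameters, $\alpha\in(1-\sigma,1)$ in (a) and $\kappa$ in (d). Put $\bar q=1/\delta(\alpha)$, which exceeds $1$ because $\mu<1$. In (b) use $c=\frac12(\bar q-1)^{-2}$. By Lemma 4.1, the limit of the block near $\xi=\pm1$ is

$$\xi\mapsto\kappa\,a(\xi)+\frac1{a(\xi)},\qquad a(\xi)=-\frac{\alpha\xi}2\Big[1+c\Big(\frac1{\delta(\alpha\xi^2)}-1\Big)\Big]. \tag{15}$$

At $\xi=\pm1$ the four values of $\tau$ are $\alpha,\frac12,\frac12,1$. They all exceed $1-\sigma$, since $\sigma>1/2$. The first $\theta$ has the sign of $\alpha-\tau_*$, and the other three equal $1$. Also,

$$a(\pm1)=\mp\Lambda(\alpha),\qquad\Lambda(\alpha)=\frac\alpha2\Big(1+\frac{\delta(\alpha)}{2(1-\delta(\alpha))}\Big).$$

For the first block, take any $\alpha\in(1-\sigma,\tau_*)$, and choose $\kappa$ so that (15) maps $1$ to $-1$.

For the second block, note that $\delta(\tau_*)=1-\tau_*$, so $\Lambda(\tau_*)=(1+\tau_*)/4<2$. On the other hand, $\Lambda(\alpha)\to\infty$ as $\alpha\uparrow1$. Choose $\alpha\in(\tau_*,1)$ with $\Lambda(\alpha)=2$, and take $\kappa=1/4$. Then $a(-1)=2$. At $a=2$, the function $a/4+1/a$ has value $1$ and derivative $0$.

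The composition of the two blocks therefore has $\phi(1)=1$ and $\phi'(1)=0$. One of its eight values of $\theta$ is negative and the others are positive. Hence the list is trapping. □

Attraction also occurs with a practical line search.

**Line search (S)**

Step 1. Accept $\alpha_k=1$ if it satisfies the Wolfe conditions, in a fixed choice of their weak or strong form.

Step 2. Otherwise, accept the secant step
$$\alpha_k=\frac{-g_k^\top d_k}{(g(x_k+d_k)-g_k)^\top d_k}$$
if it is defined, is positive and satisfies them.

Step 3. Otherwise, take any step-size that satisfies them.

**Theorem 4.2.** *Let $0\le\mu<1/10$, $5/6<\sigma<1$ and $n\ge3$. There are a symmetric matrix $H$ with two positive and $n-2$ negative eigenvalues, a nonempty open cone $\mathcal C$ and a number $\eta'>0$ with the following property.*

*If $f\in C^2$, $g(x^*)=0$ and $\|\nabla^2f(x^*)-H\|<\eta'$, then SHS1 with line search (S) converges R-linearly to $x^*$ from every $x_0\in x^*+\mathcal C$ close enough to $x^*$. Step 3 of (S) is never used.*

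**Proof.** Consider the list made of a unit step (a), an exact step (b) and an exact step (d). Put

$$S=\xi^2,\quad m=1-\mu,\quad\delta=\mu+m(\ell+S),\quad D=1-\ell-\delta,\quad E=\ell S+D^2.$$

Assume for now that $\ell+S<1$ and $D>0$. In the limit, step (a) gives $q=1+D/\delta>1$ and $qa=-\xi/\delta$. In step (b),

$$c=\frac{\delta^2}E,\qquad Z=1+\frac{\delta D}E,\qquad q\bar X=q-\frac{\ell S}E=(q-1)Z>0.$$

Hence $a_+=qa/(q-1)$ and $\chi=Z/(2(q-1))$. Step (d) then gives $\phi(\xi)=-\chi/a_+$, that is,

$$\phi(\xi)=\frac{\Phi(S)}{2\xi},\qquad\Phi(S)=\delta+\frac{\delta^2D}E.$$

We look for a fixed point with $\ell+S=1/6$ and $0\le\ell\le1/12$. On this segment, $\delta=(1+5\mu)/6\in[\frac16,\frac14)$ and $D>2/3$, so the assumptions above hold. At its two ends,

$$\Phi=\frac{\delta}{1-\delta}<\frac13=2S\quad(\ell=0),\qquad\qquad\Phi>\delta\ge\frac16=2S\quad(\ell=\tfrac1{12}).$$

Thus $\Phi=2S$ for some $\ell\in(0,1/12)$. Fix this $\ell$ and put $\xi_*=(1/6-\ell)^{1/2}$. Then $\phi(\xi_*)=\xi_*$ and $\phi'(\xi_*)=\Phi'(S)-1$, where

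$$\Phi'(S)=m+\frac{2m\delta D}E+\frac{\delta^2(mD^2-m\ell S-\ell D)}{E^2}.$$

We have $mD^2>2/5$ and $m\ell S+\ell D<1/10$, so $\Phi'(S)>0$. Since $E\ge D^2$ and $\delta/D<3/8$,

$$\Phi'(S)\le(1+\delta/D)^2<121/64<2.$$

Therefore $|\phi'(\xi_*)|<1$. The three values of $\tau$ are $\frac16,1,1$, all greater than $1-\sigma$. The values of $\theta$ are $1-5/(6\delta)<0$, $1$ and $1$. So the list is trapping, and Lemma 4.2 provides $H$, $\mathcal C$ and $\eta$.

It remains to show that (S) follows this list within the tolerance $\eta$. At the first step of each period, the unit step is nominal. It satisfies the strong Wolfe conditions by the proof of Lemma 4.2, and so it is accepted.

At the other two steps, the nominal step-size is $O(\varepsilon^2)$. Taking $\varepsilon$, $\mathcal K$, $\mathcal K_0$ and $\eta$ small in that proof, we may assume that the normalized states at these steps lie in a compact set on which $d^\top Hd\ge3\|g\|^2$. Choose $\eta'\le\eta$ so small that, on this set, $\|\tilde H-H\|\le\eta'$ implies

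$$d^\top\tilde Hd>2\|g\|^2,\qquad\Big|\frac{d^\top Hd}{d^\top\tilde Hd}-1\Big|\le\eta.$$

Shrink the ball $U$ so that $\|\nabla^2f-H\|\le\eta'$ on it. By Taylor's formula and the first inequality, the unit step increases $f$ and is rejected. The secant step equals $\|g_k\|^2/d_k^\top\tilde Hd_k$, where $\tilde H$ is the mean Hessian on $[x_k,x_k+d_k]$. By the second inequality it is within the tolerance, so it satisfies the strong Wolfe conditions and is accepted. Induction on $k$ completes the proof. □

Combining the results, we obtain the exact threshold.

**Theorem 4.3.** *Let $n\ge2$ and $\mu\ge0$. The point $x^*$ repels SHS1 for every pair $(f,x^*)$ satisfying Assumption A if and only if $\sigma(2-\mu)\le1$. The same is true if only strong Wolfe steps are allowed.*

**Proof.** Sufficiency follows from Theorem 3.1. Now let $\sigma(2-\mu)>1$. For $n\ge3$, apply Theorem 4.1 to

$$f(x)=\tfrac12x^\top Hx+\|x\|^4. \tag{16}$$

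For $n=2$, take a smooth function that is bounded below and agrees near $0$ with the quadratic of Lemma 2.2. In both cases $\mathcal B(0)$ contains all points of an open cone that are close to $0$, so its density at $0$ is not zero. □

**Remark 4.1.** The polynomial (16) has bounded level sets, so it satisfies the assumptions of [1]. Theorems 4.1 and 4.2 also apply to the quadratic $\frac12x^\top Hx$ itself. In Theorem 4.1 the perturbations of the step-sizes are arbitrary within the tolerance, so a small randomization of the steps does not help. However, the Hessians that we construct are ill-conditioned and the cones are narrow. We make no claim about how often attraction occurs on typical problems.

**Remark 4.2.** The value $\sigma=0.5$ used in the experiments of [1] gives repulsion for every $\mu$. With the common value $\sigma=0.9$, the guarantee for SHS1 holds exactly when $\mu\ge8/9$. By Theorem 3.1(a), replacing $\beta_k^{\rm MHS}$ by $\min\{\beta_k^{\rm MHS},\|g_k\|^2/\|g_{k-1}\|^2\}$ restores repulsion for all $\mu$ and $\sigma$. This change has no effect after an exact line search.

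## 5. Numerical illustration

Table 1 shows the planar cycle behind Theorem 4.2 at the boundary values $\mu=0.1$ and $\ell=0$, where the limit fixed point is $\xi_*^2=1/6$. The function is $x^{(1)}+5000(x^{(2)})^2$, so that $\varepsilon=10^{-2}$. We take $g_0=(1,0.004)$, $\sigma=0.9$ and line search (S). The entries are rounded evaluations of (9) and are not used in the proofs.

**Table 1.** Two periods of the planar cycle

| $k$ | $\alpha_{k-1}$ | $\tau_k$ | $w_k$ | $\theta_k$ | $g_k^{(2)}$ |
|---|---|---|---|---|---|
| 1 | $1$ | $0.160$ | $0.979$ | $-2.37$ | $-40.0$ |
| 2 | $1.10\times10^{-5}$ | $1$ | $1.94\times10^{-5}$ | $1$ | $-53.3$ |
| 3 | $1.00\times10^{-4}$ | $1$ | $1$ | $1$ | $0.0229$ |
| 4 | $1$ | $0.172$ | $0.999$ | $-2.24$ | $-41.5$ |
| 5 | $1.17\times10^{-5}$ | $1$ | $1.89\times10^{-5}$ | $1$ | $-55.7$ |
| 6 | $1.00\times10^{-4}$ | $1$ | $1$ | $1$ | $0.0221$ |

Both conditions in (12) are visible. In each period the unit step produces a negative spectral parameter, close to its limit $-7/3$. At the next step the factor $w_k$ is nearly zero, which makes the product of the $\omega_k$ small.
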